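\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{A Sharp Analysis for the SP Algorithm in Terms of the Number of Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subspace Pursuit (SP) is a standard greedy algorithm of compressed sensing. Its known guarantees rest on restricted isometry constants (RICs), which determine the number of measurements only up to a large constant factor. In this paper, we find the exact constant. Let $c_*=2.9311\ldots$ be the real root of $c^3=2c^2+8$, and take $c\,s\ln(N/s)$ Gaussian measurements of a fixed $s$-sparse signal, where $s\to\infty$ and $s/N\to0$. If $c>c_*$, SP converges linearly whatever the signal is, and it is stable under noise. If $c<c_*$, SP stalls on an explicit signal. Thus $c_*$ is the sharp threshold for reaching any prescribed accuracy in a bounded number of iterations. For $s=N^{o(1)}$, it is also the sharp threshold for exact recovery in any number of iterations. The constant of $\ell_1$-minimization is $2$, so SP needs about $47\%$ more measurements on its hardest signals.
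\end{abstract}

\section{Introduction}

Compressed sensing \cite{ct,donoho} asks for the recovery of an $s$-sparse signal $x\in\mathbb{R}^N$ from $m\ll N$ linear measurements $y=\Phi x$. Finding the sparsest solution is NP-hard, and two families of tractable algorithms are widely used instead. The first is $\ell_1$-minimization (Basis Pursuit, BP), whose cost in measurements is known exactly. For Gaussian $\Phi$, with $s\to\infty$ and $s/N\to0$, BP recovers a fixed signal with $s$ nonzero entries from $c\,s\ln(N/s)$ measurements when $c>2$, and fails when $c<2$ \cite{dt,crpw,almt}. The second family consists of the greedy pursuits, which are cheaper to run. A basic question is what, if anything, they pay for this in measurements.

The best known pursuits that can correct their own mistakes are the Subspace Pursuit (SP) of Dai and Milenkovic \cite{dm} and the CoSaMP of Needell and Tropp \cite{nt}. Their theory is expressed through restricted isometry constants (RICs). For SP, Dai and Milenkovic required $\delta_{3s}<0.205$. Lee, Bresler and Junge \cite{lbj} relaxed this to $\delta_{3s}<0.325$, and Song, Xia and Liu \cite{sxl} to $\delta_{3s}<0.4859$. The last authors also asked whether greedy pursuits admit sharp RIC bounds, as BP does. Even a sharp RIC bound would not settle the question above, since it refers to the worst matrix with a given RIC. Blanchard, Cartis, Tanner and Thompson \cite{bctt} converted RIC conditions into numbers of Gaussian measurements, and their constants are far above those seen in the experiments of Maleki and Donoho \cite{md}.

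More is known for other algorithms. For orthogonal matching pursuit (OMP), Tropp and Gilbert \cite{tg} and Fletcher and Rangan \cite{fr} showed that about $4s\ln N$ and $2s\ln(N-s)$ measurements, respectively, suffice. Cartis and Thompson \cite{cth} gave average-case sufficient conditions for iterative hard thresholding. Takeuchi \cite{tak} found sharp thresholds for message passing with sublinear sparsity. These arguments do not carry over to SP. Unlike OMP in \cite{tg,fr}, it selects many false columns even when it succeeds, and unlike message passing, it has no correction term to remove their dependence on the data.

In this paper, we determine the threshold of SP. Let $\lambda_*=0.68232\ldots$ be the real root of $\lambda+\lambda^3=1$, and let
\[
c_*=2/\lambda_*=2.9311\ldots
\]
For $c>c_*$ and any fixed $s$-sparse signal, the error of SP decays like $0.9^n$ down to the noise level, over as many as $(N/s)^{\delta}$ iterations (Theorem \ref{thm:up}). This gives exact recovery of every signal when $s\le N^{\delta/2}$, and for larger $s$ under a very weak condition on the dynamic range. For $c<c_*$, SP stalls on a signal with one large entry and $s-1$ equal small entries (Theorem \ref{thm:low}). We prove that it stalls forever when $s=N^{o(1)}$, and for any fixed number of iterations when $s=o(N)$. To our knowledge, this is the first exact measurement threshold for SP, and the first proof that SP needs more Gaussian measurements than BP.

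Section \ref{sec:pre} describes the algorithm and the columns that it selects. Sections \ref{sec:up} and \ref{sec:low} treat the two sides of the threshold, and Section \ref{sec:con} lists what remains open. The longer proofs of lemmas are collected in the Appendix.

\section{Preliminaries}\label{sec:pre}

For an index set $T$, let $v_T$ be the vector that equals $v$ on $T$ and vanishes elsewhere, and let $\one_T$ be the indicator vector of $T$. The columns of $\Phi$ are $\phi_j$, its submatrix on $T$ is $\Phi_T$, and $G=\Phi^*\Phi$. We write $\|\cdot\|$ for the Euclidean or operator norm. A relation such as $v=w+O(\eps)$ refers to this norm, and ``on $V$'' means after restriction to $V$. Constants in $O(\cdot)$ depend only on $c$.

We study the model
\[
y=\Phi x+e,\qquad m=\lceil csL\rceil,\qquad L=\ln(N/s),
\]
where $\Phi$ has independent $\mathcal N(0,1/m)$ entries, and the $s$-sparse signal $x$ and the noise $e$ are deterministic. The number $c>0$ is fixed, while $s\to\infty$ and $s/N\to0$. Let $S$ be a set of exactly $s$ indices that contains the support of $x$. Indices in $S$ are \emph{true} and the others are \emph{false}. Put
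\[
\lambda=2/c,\qquad \theta=\sqrt{\lambda/s},\qquad \mu(T)=\theta^2|T|.
\]
We call $\mu(T)$ the \emph{mass} of $T$. Note that $L\le m\theta^2/2\le L+o(1)$, so $\theta$ is the typical size of the $s$-th largest correlation of a column with a fixed unit vector.

\medskip\noindent\textbf{Algorithm 1} (Subspace Pursuit).
Start from $S^0=\emptyset$ and $x^0=0$. At time $n=0,1,\ldots$, put $r^n=y-\Phi x^n$ and do the following.
\begin{enumerate}
\item Let $\Delta^n$ index the $s$ entries of $\Phi^*r^n$ of largest magnitude.
\item Let $T^n=S^n\cup\Delta^n$.
\item Let $\tilde x^n$ minimize $\|y-\Phi z\|$ over $z$ supported on $T^n$.
\item Let $S^{n+1}\subseteq T^n$ index the $s$ entries of $\tilde x^n$ of largest magnitude.
\item Let $x^{n+1}$ minimize $\|y-\Phi z\|$ over $z$ supported on $S^{n+1}$.
\end{enumerate}
\medskip

Ties go to the smaller index. As in \cite{sxl}, steps 1 and 2 are the identification, step 3 is the debiasing, and step 4 is the pruning. Let $\hat r^n=r^n/\|r^n\|$ (a fixed unit vector if $r^n=0$) and $g^n=\Phi^*\hat r^n$. If $r^n\neq0$, then $g^n$ vanishes on $S^n$ by orthogonality.

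\begin{definition}
The \emph{birth time} $\ell(j)$ of an index $j$ is the first $n$ with $j\in\Delta^n$. Changing the sign of a false column does not affect the selected sets, so we assume $g_j^{\ell(j)}\ge0$ for false $j$. The symmetric matrix $H$, indexed by $S$ and the false indices that are ever born, is given by
\[
H_{ij}=\begin{cases}
0,& i,j\text{ true},\\
\theta g_i^{\ell(j)},& j\text{ false, and either } i\text{ true or }\ell(i)<\ell(j),\\
\theta^2,& i,j\text{ false and }\ell(i)=\ell(j).
\end{cases}
\]
\end{definition}

The first lemma says that a false column behaves like $\theta\hat r^{\ell(j)}$ plus fresh Gaussian noise, although SP reuses the same matrix. It is proved in Appendix \ref{app:gauss}.

\begin{lemma}[Columns selected by SP]\label{lem:gauss}
There is $C_0=C_0(c)$, and for every $\eta\in(0,0.1)$ there is $\delta\in(0,1)$, such that the following hold with probability at least $1-\exp(-\delta m)$ when $s$ and $N/s$ are large. Here $n_{\max}=(N/s)^\delta$.
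\begin{itemize}
\item[(G1)] $C_0^{-1}\|v\|\le\|\Phi v\|\le C_0\|v\|$ for all $4s$-sparse $v$.
\item[(G2)] $|g^n_j|\ge(1-\eta)\theta$ for all $n$ and all $j\in\Delta^n$.
\item[(G3)] For every set $U$ of at most $3s$ false indices born by time $n_{\max}$, the principal submatrix of $G-\Id-H$ on $S\cup U$ has norm at most $\eta$, and $\sum_{j\in U}(g_j^{\ell(j)}-\theta)^2\le\eta^2$.
\item[(G4)] Let $U$ be a set of true indices born by time $n_{\max}$, with $\mu(U)\ge\eta^2$ and $t<|x_i|\le2t$ on $U$ for some $t>0$. Then $\|g_U^{\ell(i)}\|>\sqrt{\mu(U)}/8$ for some $i\in U$.
\end{itemize}
\end{lemma}

Entrywise bounds will hold only up to a small Euclidean error, which we measure by
\[
\ex(v,B)=\Big(\sum_i(|v_i|-B\theta)_+^2\Big)^{1/2}.
\]
This is the distance from $v$ to a cube, so adding $w$ to $v$ changes it by at most $\|w\|$.

\begin{lemma}[Consequences of a small excess]\label{lem:ex}
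Let $\ex(v_U,B)\le\eps$.
\begin{enumerate}
\item If $U'\subseteq U$, then $\|v_{U'}\|\le B\sqrt{\mu(U')}+\eps$.
\item If $t>0$ and $U'=\{i\in U:|v_i|\ge(B+t)\theta\}$, then $\mu(U')\le\eps^2/t^2$ and $\|v_{U'}\|\le(1+B/t)\eps$.
\item If $|U'|\le|U|$ and $|v_i|\le|v_j|$ for all $i\in U'$, $j\in U$, then $\ex(v_{U'},B)\le\eps$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The first claim is the triangle inequality. In the second, $|v_i|-B\theta$ is at least $t\theta$ and at least $t|v_i|/(B+t)$ on $U'$. For the third, map $U'$ injectively into $U$.
\end{IEEEproof}

\section{Subspace Pursuit Above the Threshold}\label{sec:up}

We follow the step-by-step framework of \cite{dm,sxl}, including its comparison of a lost true index with a retained false one. The main difference is that we solve the least squares problems to leading order instead of bounding them by RICs.

In this section $c>c_*$, so that $\lambda<\lambda_*$. Fix $\rho\in(0,1)$ with $\rho^2>\max\{0.83,\lambda+\lambda^3\}$. We work on the event of Lemma \ref{lem:gauss}, with $\eta$ sufficiently small in terms of $c$. Here and in Appendices \ref{app:ls}--\ref{app:prune}, $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly in $n,s,N,x,e$.

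Let $M_n=S\setminus S^n$, $J_n=S^n\setminus S$ and $\sigma_n=\|x_{M_n}\|$. By (G1),
\begin{equation}\label{eq:equiv}
\sigma_n\le\|x-x^n\|\le C_0(\|r^n\|+\|e\|),\qquad \|r^n\|\le C_0\sigma_n+\|e\|.
\end{equation}
Call $n\le n_{\max}$ \emph{active} if $\|e\|<\eta\sigma_l$ for all $l\le n$. At an active time, $\sigma_n$, $\|r^n\|$ and $\|x-x^n\|$ agree up to constant factors, and $\Delta^n\cap S^n=\emptyset$ by (G2). With $\tau_{-1}=0$, define
\begin{gather*}
\tau_n=\frac{\|r^n\|}{\sigma_n^2},\qquad F_n=\frac{\sigma_n^2}{\|r^n\|^2},\qquad q_n=\tau_{n-1}^2\sigma_n^2,\qquad \kappa_n=\tau_{n-1}\|r^n\|,\\
p_n=\mu\{i\in S:\tau_{n-1}|x_i|\le(1+\sqrt\eta)\theta\}.
\end{gather*}
These satisfy
\begin{equation}\label{eq:id}
\tau_n^2\sigma_n^2=1/F_n,\qquad F_n\tau_n=1/\|r^n\|,\qquad \kappa_n^2=q_n/F_n,\qquad \tau_{n-1}^2/\tau_n^2=q_nF_n.
\end{equation}
We will see that $g^n_i\approx\tau_nx_i$ on $M_n$, so a missed index is found once $\tau_n|x_i|$ exceeds $\theta$. The factor $F_n$ measures how much of the missed signal is absorbed by the false columns. By (\ref{eq:id}), $\tau_n$ grows exactly when $q_nF_n<1$.

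Let $M_n'=M_n\setminus\Delta^n$ and $\nu_n=\|x_{M'_n}\|^2/\sigma_n^2$. Let $P_n=(S\cap T^n)\setminus S^{n+1}$ be the set of pruned true indices, so that $M_{n+1}=M'_n\cup P_n$. Let $Q_n$ be the set of false indices born at time $n$. To follow the older false indices, put
\[
K_{ll'}=\langle g_S^l,g_S^{l'}\rangle,\qquad \bar K_n=\max\big(\{0.66\}\cup\{|K_{ll'}|:l<l'\le n\}\big),\qquad \zeta_j^n=g_j^n-\theta K_{\ell(j)n}.
\]

\begin{definition}
The \emph{defect} $D_n$ of an active time $n$ is the largest of
\begin{align*}
d_1&=\|g_S^n-\tau_nx_{M_n}\|,\\
d_2&=\max\{\ex(\zeta^n_U,\bar K_n): U\text{ is a set of at most $s$ false indices born before time $n$}\},\\
d_3&=\tau_n\|x_{P_n}\|+\ex(\tau_nx_{M_{n+1}},1),\\
d_4&=\nu_n\,\mu(J_{n+1}\setminus Q_n)^{1/2}\text{ if }p_{n+1}>0.55,\text{ and }d_4=0\text{ otherwise}.
\end{align*}
The time $n$ is \emph{regular} if $\sigma_{n+1}\le0.9\,\sigma_n$ and
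\begin{equation}\label{eq:reg}
1-\sqrt\eta\le F_n\le1.5,\qquad \tau_{n-1}\le\rho\tau_n,\qquad \bar K_n\le K^*(p_{n+1}),
\end{equation}
where $K^*(p)$ equals $0.66$ for $p>0.55$, $0.704$ for $0.34<p\le0.55$, and $0.75$ for $p\le0.34$.
\end{definition}

The next five lemmas, proved in Appendices \ref{app:ls}--\ref{app:prune}, share the following hypothesis.
\begin{quote}
(H) The time $n$ is active, and every $l<n$ is regular with $D_l\le\eps$, where $\eta\le\eps\le\eta^{2/3}$.
\end{quote}
In them we drop the index $n$, and write
\[
K=\bar K_{n-1},\quad u=\frac{x-x^n}{\|r\|},\quad b=-u_J,\quad \beta=\theta\|b\|_1,\quad \chi=(\sqrt q+\sqrt\nu+\eps)\eps+\eta.
\]
Note that $\|u\|=O(1)$ and $\chi=O(\eps)$. For false indices, let $Z_{ij}=H_{ij}-\theta^2K_{\ell(i)\ell(j)}$, and let $Z_J$ be the principal submatrix on $J$. For $j\in J$, let $h_j=\theta\tau_{\ell(j)}\|r\|$, which lies in $[0,\kappa\theta]$.

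\begin{lemma}[The current least squares solution]\label{lem:ls}
Under (H), $d_1=O(\chi)$. For $l<n$,
\begin{equation}\label{eq:old}
g_M^l=\tau_lx_M+O(\eps),\qquad K_{ln}=\tau_l\|r\|+O(\eps).
\end{equation}
The matrix $Z_J$ is within $O(\eps)$, in Frobenius norm, of a matrix with entries bounded by $K\theta^2$, and
\begin{gather}
u_S=g_S+\theta\sum_{j\in J}b_jg_S^{\ell(j)}+O(\eta),\label{eq:u}\\
(\Id+Z_J)b=h+O(\eps),\qquad 1-1/F=\langle b,h\rangle+O(\eps).\label{eq:b}
\end{gather}
Moreover, $\ex(\zeta_U^n,K\beta)=O(\chi)$ for every set $U$ of at most $s$ false indices that are born before time $n$ and lie outside $J$.
\end{lemma}

The constant $\lambda_*$ enters through the next lemma. Put
\[
M^+=\{i\in M:\tau|x_i|\le(1+\sqrt\eta)\theta\},\qquad \nu^+=\|x_{M^+}\|^2/\sigma^2,\qquad \pi^+=\lambda-q(1-\nu^+).
\]

\begin{lemma}[Influence of the false columns]\label{lem:num}
Under (H), the conditions (\ref{eq:reg}) hold at time $n$, and
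\[
\beta\le1,\qquad \kappa+K\beta\le0.998,\qquad F(1-\kappa\beta)\ge0.87,\qquad \nu^+\le0.76.
\]
There is $B\le1$ with $\ex(b,B)=O(\eps)$ and $\nu^+(1+\pi^+)B\le0.875$, such that $(1+\pi^+)B\le0.992$ if $p_{n+1}>0.55$.
\end{lemma}

Divide $\Delta^n$ into its true indices $I$, its newborn false indices $Q$, and its older false indices $R$. Let $\pi=\mu(Q)$.

\begin{lemma}[Identification]\label{lem:ident}
Under (H), the quantities $d_2$, $\|g_R\|$, $\sqrt{\mu(R)}$ and $\ex(\tau x_{M'},1)$ are $O(\chi)$. Moreover, $\nu\le\nu^++o(1)$ and $\pi\le\pi^++o(1)$.
\end{lemma}

\begin{lemma}[Debiasing]\label{lem:deb}
Under (H), a positive multiple $z$ of $\tilde x^n$ is within $O(\chi)$ of a vector $z'$ with
\[
z'_I=\tau x_I,\quad z'_Q=\nu\theta\one_Q,\quad z'_R=0,\quad z'_J=\nu(1+\pi)b,\quad |z'_i|\ge0.9\,\tau|x_i|\ \ (i\in S\cap S^n).
\]
\end{lemma}

\begin{lemma}[Pruning]\label{lem:prune}
Under (H), $d_3$ and $d_4$ are $O(\chi)$, and $\sigma_{n+1}\le0.9\,\sigma_n$.
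\end{lemma}

We can now prove the positive result.

\begin{theorem}\label{thm:up}
Let $c>c_*$. There are $C,\delta>0$, depending only on $c$, such that the following holds when $s$ and $N/s$ are large. For every $s$-sparse $x$ and every $e$, with probability at least $1-\exp(-\delta m)$,
\begin{equation}\label{eq:main}
\min_{l\le n}\|x-x^l\|\le C\,(0.9)^n\|x\|+C\|e\|\qquad\text{for all }n\le(N/s)^\delta.
\end{equation}
If $e=0$, then on the same event SP recovers $x$ exactly, provided that
\[
s\le N^{\delta/2}\qquad\text{or}\qquad \|x\|/x_{\min}\le\exp\big((N/s)^{\delta/2}\big),
\]
where $x_{\min}$ is the smallest nonzero magnitude in $x$.
\end{theorem}

\begin{IEEEproof}
By Lemmas \ref{lem:ls}--\ref{lem:prune}, (H) implies that $n$ is regular and that $D_n=O(\chi)=O(\eps)$. We have to show that the defects do not build up. Let
\[
E_l=\sum_{i:\ \tau_l|x_i|\le2\theta}\tau_l^2x_i^2,\qquad E_{-1}=0.
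\]
Since $\tau_{l-1}\le\rho\tau_l$ for $l\le n$, summing a geometric series for each $i\in S$ gives
\begin{equation}\label{eq:sum}
\sum_{l\le n}E_l\le\frac{4\lambda}{1-\rho^2}.
\end{equation}
The definition of $d_3$ and Lemma \ref{lem:ex} give $q_{l+1}\le E_l+4D_l^2$. Also $\nu_l\le F_lq_{l+1}$, because $M'_l\subseteq M_{l+1}$. Hence, for some $C_1=C_1(c)\ge1$,
\[
D_n\le C_1\eta+C_1\big(\sqrt{E_{n-1}}+\sqrt{E_n}+\eps\big)\eps.
\]
Put $\eps_0=2C_1\eta$ and $\eps_{n+1}=\max\{\eps_n,D_n\}$. As long as $n$ is active and $\eps_n\le\eta^{2/3}$, (H) holds with $\eps=\eps_n$. Then $\eps_{n+1}=\eps_n$ unless $C_1(\sqrt{E_{n-1}}+\sqrt{E_n})>1/4$. By (\ref{eq:sum}), this exception occurs $O(1)$ times, and each time $\eps_{n+1}=O(\eps_n)$. Thus $\eps_{n+1}=O(\eta)$, which is below $\eta^{2/3}$ for small $\eta$. By induction, every active time is regular.

Fix such an $\eta$ and let $n\le n_{\max}$. If all $l<n$ are active, then $\sigma_n\le0.9^n\|x\|$. Otherwise $\sigma_l\le\|e\|/\eta$ for some $l<n$. In both cases (\ref{eq:main}) follows from (\ref{eq:equiv}).

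If $e=0$, then $\sigma_{n+1}\le0.9\,\sigma_n$ until $\sigma_n=0$ or $n>n_{\max}$. A nonzero $\sigma_n$ lies in $[x_{\min},\|x\|]$, and also in one of the at most $s$ intervals $[|x_i|,\sqrt s|x_i|]$ with $x_i\ne0$. So the number of active times is
\[
O\big(\min\{1+\ln(\|x\|/x_{\min}),\ s\ln s\}\big),
\]
which is a vanishing fraction of $n_{\max}$ under either assumption. Hence some $\sigma_n$ is zero, and then $x^n=x$.
\end{IEEEproof}

\begin{remark}
By (\ref{eq:equiv}), the iterate with the smallest residual among $x^0,\ldots,x^n$ also satisfies the bound (\ref{eq:main}), with a larger $C$. For comparison, a union bound with chi-square tails turns the condition $\delta_{3s}<0.4859$ of \cite{sxl} into $c>6/(0.4859-\ln1.4859)\approx67$. That guarantee covers all signals with one matrix. Theorem \ref{thm:up}, like the constant $2$ of BP, concerns an arbitrary signal fixed in advance.
\end{remark}

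\section{Subspace Pursuit Below the Threshold}\label{sec:low}

Now let $c<c_*$, so that $\lambda>\lambda_*$. The symbols $M,J,Q,F,\kappa$ are defined afresh in this section. Here $o(1)$ refers to $s,N/s\to\infty$, and ``w.h.p.'' means with probability tending to one. Take $e=0$, $S=\{1,\ldots,s\}$, $M=S\setminus\{1\}$, and the unit vector
\begin{equation}\label{eq:hard}
x_1=\sqrt{1-\lambda_*},\qquad x_i=\sqrt{\lambda_*/(s-1)}\quad(i\in M).
\end{equation}
The large entry hides the small ones during the first iteration. The false columns selected in their place then keep them hidden.

\begin{theorem}\label{thm:low}
Let $0<c<c_*$ and let $x$ be given by (\ref{eq:hard}).
\begin{enumerate}
\item For every fixed $n_0$, w.h.p. $|S^n\cap S|=o(s)$ and $\|x-x^n\|\ge0.8$ for all $n\le n_0$.
\item If $s=N^{o(1)}$, then w.h.p. $S^1\cap S=\{1\}$ and $S^n=S^1$ for all $n\ge1$.
\end{enumerate}
\end{theorem}

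\begin{IEEEproof}
Put $F=1+\lambda\lambda_*$ and $\kappa=\sqrt{\lambda_*/F}$. Since $\lambda>\lambda_*$ and $\lambda_*(1+\lambda_*^2)=1$,
\begin{equation}\label{eq:three}
\lambda_*/\lambda<1,\qquad \lambda F>1,\qquad (1+\lambda)\kappa>1,
\end{equation}
where the last inequality is equivalent to $\lambda_*(1+\lambda+\lambda^2)>1$. We use Lemma \ref{lem:gauss} with $\eta\to0$ slowly. By (G1), a vector that satisfies the support condition and the normal equations of step 3 or 5 up to $o(1)$ is within $o(1)$ of the solution.

\emph{Part 1.} By (G3), $g^0_S=x+o(1)$, and $x_i\sim\theta\sqrt{\lambda_*/\lambda}$ on $M$. By (G2) and (\ref{eq:three}), $S^1=\Delta^0$ contains only $o(s)$ indices of $M$. It contains the index $1$, because by (G1) only $O(1)$ entries of $g^0$ can be as large as $g_1^0$. Let $J=\Delta^0\setminus S$, so $|J|\sim s$. On $S\cup J$, (G3) gives, up to $o(1)$,
\[
Gx=x+\theta\one_J,\qquad Gx_{\{1\}}=x_{\{1\}}+(1-\lambda_*)\theta\one_J,\qquad G\,\theta\one_J=\lambda x+(1+\lambda)\theta\one_J.
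\]
Define $x^\circ=x_{\{1\}}/F+\kappa^2\theta\one_J$ and $g^\circ=G(x-x^\circ)/\kappa$. Combining the three relations, we get
\begin{equation}\label{eq:circ}
g^\circ=\frac{x_M}{F\kappa}+o(1)=\frac{\theta\one_M}{\sqrt{\lambda F}}+o(1)\ \text{ on }S\cup J,\qquad \|\Phi(x-x^\circ)\|=\kappa+o(1).
\end{equation}

We claim that, for each fixed $n\ge1$, the set $S^n$ contains $1$ and all but $o(s)$ elements of $J$. This holds for $n=1$. Suppose that it holds at all times $l=1,\ldots,n$. A row of $H$ that belongs to a false index outside $J$ has norm $O(\theta)$ on $S\cup J$, and $S^l$ contains $o(s)$ such indices. Together with (G3) and (\ref{eq:circ}), this gives $g^\circ=o(1)$ on $S^l$. Hence $x^l=x^\circ+o(1)$, and $g^l=g^\circ+o(1)$ on every set of $4s$ indices.

By (G2), (\ref{eq:three}) and (\ref{eq:circ}), $\Delta^n$ contains only $o(s)$ indices of $S\cup J$. So $Q=T^n\setminus(S\cup J)$ has $|Q|\sim s$. Its elements were born at the times $1,\ldots,n$, and (G3) gives
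\[
g^\circ_Q=\theta\one_Q+o(1),\qquad G\,\theta\one_Q=\theta\one_Q+\lambda g^\circ+o(1)\ \text{ on }S\cup J\cup Q.
\]
For $z=x^\circ+\frac{\kappa}{1+\lambda}\theta\one_Q$, it follows that $G(x-z)=\frac{\kappa}{1+\lambda}(g^\circ-\theta\one_Q)+o(1)=o(1)$ on $T^n$. Therefore
\begin{equation}\label{eq:tilde}
\tilde x^n=\frac{x_{\{1\}}}{F}+\kappa^2\theta\one_J+\frac{\kappa}{1+\lambda}\theta\one_Q+o(1).
\end{equation}
By (\ref{eq:three}), $\kappa^2>\kappa/(1+\lambda)$, so the pruning keeps $1$ and all but $o(s)$ elements of $J$. This proves the claim. Part 1 follows, since $\|x_M\|=\sqrt{\lambda_*}>0.8$.

\emph{Part 2.} Now $\ln N\sim L$ and $\sqrt{(\ln s)/m}=o(\theta)$. We show that the estimates for $n=1$ hold entry by entry.

Consider the run of SP in which the indices of $M$ may not be selected. Its residuals depend on $\Phi_M$ only through $f=\Phi x_M$. For $i\in M$, the vector $\phi_i-x_if/\lambda_*$ is centered Gaussian, has covariance at most $\Id/m$, and is independent of this run. So for $n=0,1$, w.h.p. the numbers $g_i^n$, $i\in M$, are equal to one another up to $o(\theta)$. With part 1 and (G2), this shows that the actual run selects no index of $M$ at time $0$, and then none at time $1$. Hence the two runs agree w.h.p. in the first two iterations, and we work with the restricted one. In it, w.h.p. $S^1=\{1\}\cup J$ and $\Delta^1=Q$.

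Let $\Pi$ be the plane spanned by $\hat r^0$ and $\hat r^1$. For false $j\notin J$, forbidding $j$ as well does not change $\Pi$, and it makes the plane independent of $\phi_j$. A union bound over $j$ shows that w.h.p. all these columns have projections on $\Pi$ of norm at most $(1+o(1))\theta$. Likewise $|g_j^0|\le(1+o(1))\theta$ for all false $j$. By (G2), $g_j^0=\theta+o(\theta)$ uniformly on $J$, and the projection of $\phi_j$ on $\Pi$ is $\theta\hat r^1+o(\theta)$ uniformly on $Q$.

Let $\xi_j$ be the component of $\phi_j$ orthogonal to $\hat r^0$ for $j\in J$, and orthogonal to $\Pi$ for $j\in Q$. Given $\Phi_S$ and $g^0$, the former are independent Gaussian vectors in $(\hat r^0)^\perp$. Given also $\Phi_J$ and $g^1$, the latter are independent Gaussian vectors in $\Pi^\perp$. So the matrix $\Xi$ with columns $\phi_1$ and these $\xi_j$ satisfies $\Xi^*\Xi=\Id+O(\sqrt{s/m})$ w.h.p.

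For $j\in Q$, let $A_j$ be the projection onto the orthogonal complement of the other columns of $T^1$. Then
\[
\tilde x_j^1\|A_j\phi_j\|^2=\langle\phi_j,A_jy\rangle,\qquad A_jy=y-\Phi\tilde x^1+\tilde x^1_jA_j\phi_j.
\]
As $\xi_j$ is conditionally independent of $A_j$, we have $\|A_j\phi_j\|=1+o(1)$ and $\langle\xi_j,A_jy\rangle=o(\theta)$, uniformly in $j$. The first identity gives $\tilde x^1_j=O(\theta)$, and then both together give $\tilde x_j^1=\theta\langle\hat r^1,y-\Phi\tilde x^1\rangle+o(\theta)$. Thus the entries of $\tilde x^1$ on $Q$ are equal up to $o(\theta)$.

Next let $w$ be the component of $\tilde x^1_J$ orthogonal to $g_J^0$. The vector $\Phi w=\Xi w$ is orthogonal to $\Pi$, so the normal equations give
\[
0=\langle\Phi w,\Phi\tilde x^1-y\rangle=\langle\Xi w,\Xi\tilde x^1\rangle=\|w\|^2+O(\sqrt{s/m})\|w\|.
\]
Hence $\|w\|=O(\sqrt{s/m})$. Given $g^0$ and the columns outside $J$, the law of $\Phi_J$ is invariant under right multiplication by orthogonal matrices that fix $g_J^0$. Such a map preserves $r^1$ and $Q$, and it rotates $w$. So the direction of $w$ is uniform in a space of dimension $s-2$, and w.h.p. $\|w\|_\infty=O(\sqrt{(\ln s)/m})=o(\theta)$. Thus the entries of $\tilde x^1$ on $J$ are also equal up to $o(\theta)$.

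By (\ref{eq:tilde}) and (\ref{eq:three}), every entry of $\tilde x^1$ on $S^1$ now exceeds every entry on $Q$ in magnitude. So $S^2=S^1$, and all later iterations repeat this one.
\end{IEEEproof}

\begin{remark}
Signals of constant magnitude were found to be the least favorable ones in the experiments of \cite{md}. For SP in the present regime, they are not. If $|x_i|=1/\sqrt s=\theta/\sqrt\lambda$ on $S$ and $c>2$, then (G3) and Lemma \ref{lem:ex} show that $\Delta^0$ misses only $o(s)$ true indices, so that $\|x-x^1\|=o(1)$. The signal (\ref{eq:hard}) is harder for every $c\in(2,c_*)$.
\end{remark}

\section{Conclusion}\label{sec:con}

We have shown that the Gaussian measurement threshold of SP for its hardest signals is $c_*s\ln(N/s)$ with $c_*=2.9311\ldots$, against $2s\ln(N/s)$ for BP. The ratio $1+\lambda_*^2$ is the factor by which the false columns reduce the residual energy on the signal (\ref{eq:hard}) at the threshold. Two restrictions remain when $s$ grows like a power of $N$. Failure is proved only for a bounded number of iterations, and beyond $s=N^{\delta/2}$ exact recovery needs the dynamic range condition of Theorem \ref{thm:up}. The constant of CoSaMP also remains open. Its residual is not orthogonal to the retained columns, so Lemma \ref{lem:ls} does not apply to it.

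\appendix

\subsection{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

We use the following bound from \cite{ds}. If an $m\times k$ matrix, $k\le m$, has independent $\mathcal N(0,1/m)$ entries, then all its singular values are within $\sqrt{k/m}+t$ of $1$, except with probability $2\exp(-mt^2/2)$. Note that $s=o(m)$.

\emph{(G1).} There are $\exp(O(m))$ supports, so the bound just quoted gives the upper estimate with some constant $C'$. For a fixed unit vector $v$, $\mathbb P(\|\Phi v\|\le2t)\le(O(t))^m$. Each support has a $(t/C')$-net of its unit sphere with at most $(3C'/t)^{4s}$ points. A union bound with a small constant $t$ gives the lower estimate.

\emph{(G2).} We prove it with any fixed $\eta_1\in(0,\eta]$ in place of $\eta$. For a fixed unit vector $a$, the number of columns with $|\langle\phi_j,a\rangle|\ge(1-\eta_1/2)\theta$ is binomial, with mean at least $s\exp(\eta_1L/2)$ for large $L$. It is less than $2s$ with probability at most $\exp(-s\exp(\eta_1L/2)/8)$. This allows a union bound over a net of the unit sphere of $\mathbb R^m$ with radius $\eta_1\sqrt\lambda/(2C_0)$. By (G1), moving $a$ by this distance changes fewer than $s$ correlations by more than $\eta_1\theta/2$. So every unit vector has $s$ correlations of magnitude at least $(1-\eta_1)\theta$.

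For the other two properties, fix a set $U$ and prescribe times $\ell(j)\le n_{\max}$ for $j\in U$. In the \emph{delayed run}, an index $j\in U$ may not be selected before time $\ell(j)$. If the prescribed times are the actual birth times, the delayed run is the actual run. In the delayed run, $\hat r^n$ is a function of $y$ and of the columns outside $\{j\in U:\ell(j)\ge n\}$. This device is related to the restricted run used for OMP in \cite{tg,fr}.

\emph{(G3).} Let $U$ consist of $k\le3s$ false indices, and prescribe also the signs of their columns. We change the measure, in the spirit of the planting method of \cite{aco}. In the delayed run, let $\mathbb Q$ have the density
\[
\prod_{j\in U}\exp\big(m\theta g_j^{\ell(j)}-m\theta^2/2\big)
\]
with respect to $\mathbb P$. Reveal the columns of $U$ in order of birth. Each factor shifts the conditional mean of one column, so under $\mathbb Q$ the vectors $\xi_j=\phi_j-\theta\hat r^{\ell(j)}$ are independent $\mathcal N(0,\Id/m)$ and independent of the columns outside $U$.

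Let $\Xi$ consist of $\Phi_S$ and these $\xi_j$. Expanding the inner products gives, on $S\cup U$,
\[
G-H=\Xi^*\Xi+W+W^*,
\]
where $W_{ij}=\theta\langle\hat r^{\ell(i)},\xi_j\rangle$ if $i,j\in U$ and $\ell(i)\le\ell(j)$, and $W_{ij}=0$ otherwise. Given the columns revealed before $j$, we have $\sum_iW_{ij}^2=\xi_j^*A\xi_j$ for a fixed $A\succeq0$ of trace at most $3\lambda$. Therefore
\[
\mathbb E_{\mathbb Q}\exp\Big(\frac{m}{12\lambda}\xi_j^*A\xi_j\Big)=\det\Big(\Id-\frac{A}{6\lambda}\Big)^{-1/2}\le\sqrt2,
\]
and $\mathbb Q(\|W\|_F^2>t)\le2^{3s/2}\exp(-mt/(12\lambda))$. Also, $m\sum_j(g_j^{\ell(j)}-\theta)^2$ is chi-square with $k$ degrees of freedom under $\mathbb Q$. With the singular value bound for $\Xi$, the conclusion of (G3) fails with $\mathbb Q$-probability at most $\exp(-c_1m)$, where $c_1=c_1(c,\eta)>0$.

By (G2), we only need to consider the event that $g_j^{\ell(j)}\ge(1-\eta_1)\theta$ on $U$. There $d\mathbb P/d\mathbb Q\le\exp(-(1-2\eta_1)kL)$. The number of choices of $U$, times and signs is at most
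\[
\binom Nk(2n_{\max}+2)^k\le\exp(kL+3\delta sL+6s).
\]
The total probability is therefore at most $(3s+1)\exp((6\eta_1+3\delta)sL+6s-c_1m)$. This is exponentially small in $m$ when $\eta_1$ and $\delta$ are small.

\emph{(G4).} Order $U=\{i_1,\ldots,i_k\}$ by the prescribed times, and put
\[
y_a=\sum_{a'\ge a}x_{i_{a'}}\phi_{i_{a'}},\qquad v_a=\sum_{a'\ge a}x_{i_{a'}}^2,\qquad \xi_a=\phi_{i_a}-x_{i_a}y_a/v_a.
\]
Let $\mathcal F_a$ be generated by $y_a$ and the columns outside $\{i_a,\ldots,i_k\}$. These $\sigma$-fields increase. In the delayed run, $\hat r^{\ell(i_a)}$ is $\mathcal F_a$-measurable. The vector $\xi_a$ is $\mathcal F_{a+1}$-measurable, independent of $\mathcal F_a$, and centered Gaussian with covariance at most $\Id/m$.

Suppose that (G2) holds and that $U$ violates (G4). For $a\le k/2$,
\[
\frac{|x_{i_a}|}{v_a}\big|\langle y_a,\hat r^{\ell(i_a)}\rangle\big|\le\frac{|x_{i_a}|}{\sqrt{v_a}}\big\|g_U^{\ell(i_a)}\big\|\le\sqrt{\frac8k}\cdot\frac{\theta\sqrt k}{8}<0.4\,\theta,
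\]
and hence $|\langle\xi_a,\hat r^{\ell(i_a)}\rangle|\ge\theta/2$. This happens for all $a\le k/2$ with probability at most $(2\exp(-L/4))^{\lfloor k/2\rfloor}$, where $k\ge\eta^2s/\lambda$. There are at most $(n_{\max}+2)^s\le\exp(2\delta sL)$ choices of $U$ and of the times. Taking $\delta$ small completes the proof.

\subsection{Proof of Lemma \ref{lem:ls}}\label{app:ls}

For $l<n$ we have $M\setminus M_l\subseteq P_l\cup\cdots\cup P_{n-1}$. So the bounds on $d_3$ give
\[
\tau_l\|x_{M\setminus M_l}\|\le\eps(1+\rho+\rho^2+\cdots).
\]
With the bound on $d_1$ at time $l$, this proves the first part of (\ref{eq:old}). Since $g$ vanishes on $S^n$,
\begin{equation}\label{eq:inner}
\langle x_M,g\rangle=\langle x-x^n,g\rangle=\langle r-e,\hat r\rangle=(1+O(\eta))\|r\|.
\end{equation}
As $K_{ln}=\langle g_M^l,g\rangle$, the second part of (\ref{eq:old}) follows.

Let $U$ be as in the statement. For $i,j\in J\cup U$, we have $Z_{ij}=\theta\zeta_i^{\ell(j)}$ if $\ell(i)<\ell(j)$. If $\ell(i)=\ell(j)=l$, then
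\begin{equation}\label{eq:same}
Z_{ij}=\theta^2(1-K_{ll})=\theta^2(1-1/F_l+O(\eps)),
\end{equation}
which is less than $0.66\,\theta^2$ in magnitude. By the bounds on $d_2$, the entries of one column with $\ell(i)<\ell(j)$ exceed the level $K\theta^2$ by at most $\sqrt2\,\theta\eps$ in norm. By symmetry, truncating all entries at this level changes $Z$ on $J\cup U$ by $O(\eps)$ in Frobenius norm. In particular,
\begin{equation}\label{eq:Z}
\|Z_J\|\le0.75\lambda+O(\eps)<0.6,\qquad \ex((Zb)_{J\cup U},K\beta)=O(\eps\|b\|).
\end{equation}

On $S\cup J\cup U$ we have $g=Gu+O(\eta)=u+Hu+O(\eta)$, by (G1) and (G3). The true rows of this relation are (\ref{eq:u}). Up to a total error $O(\eta)$, the false rows read
\[
g_i=-b_i+\theta\langle g_S^{\ell(i)},u_S\rangle-\sum_{j\in J}H_{ij}b_j.
\]
Substituting (\ref{eq:u}), we obtain
\begin{equation}\label{eq:zeta}
\zeta^n+b+Zb=O(\eta)\quad\text{on }J\cup U.
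\end{equation}
On $J$ we have $\zeta_j^n=-\theta K_{\ell(j)n}$, so (\ref{eq:old}) gives the first part of (\ref{eq:b}). With (\ref{eq:Z}), it follows that $\beta\le\|b\|=O(\sqrt q+\eps)$. On $U$, (\ref{eq:zeta}) and (\ref{eq:Z}) now give $\ex(\zeta_U^n,K\beta)=O(\chi)$.

Finally, restricting (\ref{eq:u}) to $M$ and using (\ref{eq:old}), we get
\[
g_M=(1-\langle b,h\rangle)\,x_M/\|r\|+O(\beta\eps+\eta).
\]
Comparison with (\ref{eq:inner}) gives $1-\langle b,h\rangle=1/F+O(\chi)$. This proves the second part of (\ref{eq:b}) and, by (\ref{eq:id}), that $d_1=O(\chi)$.

\subsection{Proof of Lemma \ref{lem:num}}\label{app:num}

By (\ref{eq:Z}), $\Id+Z_J$ is positive definite. So (\ref{eq:b}) gives $F\ge1-O(\eps)\ge1-\sqrt\eta$. In the rest of this proof, we omit additive $o(1)$ terms from scalar relations, since every remaining numerical claim is obtained with a strict margin.

We have $\ex(\tau_{n-1}x_M,1)\le\eps$. By Lemma \ref{lem:ex}, $q\le\mu(M)$, and $M$ lies in the set that defines $p$, except for mass $\eps^2/\eta=o(1)$. Since $|J|=|M|$ for $n\ge1$, while $q=\mu(J)=0$ for $n=0$, we get
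\begin{equation}\label{eq:mass}
q\le\mu(J)\le p\le\lambda,\qquad \mu(M\setminus M^+)\ge q(1-\nu^+),
\end{equation}
where the last inequality is again Lemma \ref{lem:ex}. In each case below we first show that $qF<\rho^2$, which by (\ref{eq:id}) means $\tau_{n-1}<\rho\tau$. The set that defines $p_{n+1}$ is then contained in the set that defines $p$. It contains $M^+$ and avoids $M\setminus M^+$, so
\begin{equation}\label{eq:drop}
\nu^+/F\le p_{n+1}\le p-q(1-\nu^+).
\end{equation}
By (\ref{eq:old}), $\bar K_n\le\max\{K,\kappa+O(\eps)\}$. As $K\le K^*(p)\le K^*(p_{n+1})$, the last condition in (\ref{eq:reg}) follows once $\kappa<K^*(p_{n+1})$ with a margin.

We need some general estimates. Let $\bar p\ge p$ and $0<\Gamma\le1/\bar p-K$. By (\ref{eq:b}) and (\ref{eq:Z}),
\[
\ex(b,\kappa+K\beta)=O(\eps),
\]
so $\beta\le\bar p(\kappa+K\beta)$ and $\beta\le\kappa/\Gamma$. Moreover, $\langle b,(\Id+Z_J)b\rangle\ge\beta^2/\bar p-K\beta^2$, so (\ref{eq:b}) gives
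\[
\Gamma\beta^2\le1-1/F\le\kappa\beta.
\]
Recalling that $\kappa^2=q/F$, we conclude that
\begin{equation}\label{eq:gen}
F\le1+\frac q\Gamma,\qquad F(1-\kappa\beta)\ge1-\frac{q}{4\Gamma},\qquad \kappa+K\beta\le\sqrt{q+\frac{K^2}{\Gamma}}.
\end{equation}
The second inequality uses $\Gamma\beta^2-\kappa\beta\ge-\kappa^2/(4\Gamma)$. The third is the Cauchy--Schwarz inequality together with $1/F+\Gamma\beta^2\le1$.

\emph{Case 1: $p\le0.55$.} Take $\bar p=0.34$ if $p\le0.34$, and $\bar p=0.55$ otherwise. As $K\le K^*(p)$, we can choose $\Gamma\ge1.114$ with $K^2/\Gamma\le0.445$. Since $q\le0.55$, we get
\[
F\le1+0.9q\le1.495,\quad qF\le0.823,\quad \kappa\le0.742,\quad \beta\le0.67,\quad F(1-\kappa\beta)\ge0.876,
\]
and $\kappa+K\beta\le\sqrt{0.995}<0.998$. We take $B=\sqrt{q+0.446}$. By (\ref{eq:drop}),
\[
\nu^+\le(1+0.9q)(0.55-q+q\nu^+).
\]
The right side has slope less than $1$ in $\nu^+$. At $\nu^+=0.56$ it equals $0.55+0.055q-0.396q^2<0.552$. Hence $\nu^+\le0.56$ and $\pi^+\le0.683-0.44q$. The product $\nu^+(1+\pi^+)B$ is at most $0.56\cdot1.683\cdot0.864<0.82$ if $q\le0.3$, and at most $0.56\cdot1.551<0.87$ otherwise. Finally, $p_{n+1}\le p\le0.55$. If $\kappa>0.7$, then $q\ge0.49$ and $p_{n+1}\le0.55-0.44\cdot0.49<0.34$. So $\kappa<K^*(p_{n+1})$ with a margin in either event.

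\emph{Case 2: $p>0.55$ and $q\le0.01$.} Here $K=0.66$, and we take $\bar p=\lambda_*$ and $\Gamma=0.8$. Then $F\le1.013$, $\kappa\le0.1$, $\beta\le0.125$ and $\nu^+\le F\lambda\le0.7$. All claims hold with $B=0.2$.

\emph{Case 3: $p>0.55$ and $q>0.01$.} Again $K=0.66$, and $n\ge1$. Since $q\le\nu_{n-1}/F_{n-1}+\eps^2$, the bound on $d_4$ at time $n-1$ shows that all of $J$, except for mass $O(\eps^2)$, was born at time $n-1$. Hence, using (\ref{eq:same}),
\[
h=\kappa\theta\one_J+O(\eps),\qquad Z_J=(1-1/F_{n-1})\,\theta^2\one_J\one_J^*+O(\eps).
\]
So (\ref{eq:b}) can be solved:
\[
b=a\kappa\theta\one_J+O(\eps),\qquad a=\frac{1}{1+\mu(J)(1-1/F_{n-1})},\qquad 0.814\le a\le1.
\]
Put $t=a\mu(J)$, so that $aq\le t\le\lambda$. Then $\beta=t\kappa$ and $1-1/F=t\kappa^2$, that is,
\[
F=1+tq,\qquad F(1-\kappa\beta)=1.
\]
This gives $F\le1.47$ and the decisive inequality
\[
qF\le\lambda+\lambda^3<\rho^2.
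\]
We also have $\kappa^2\le q/(1+0.814q^2)$, so $\kappa\le0.7035$ and $\beta<1$. The quantity $\kappa+K\beta=(1+0.66t)\sqrt{q/(1+tq)}$ increases in $q$ and in $t$. It is therefore at most $\lambda_*(1+0.66\lambda_*)<0.99$. We take $B=a\kappa$, for which $B^2\le q/(1+q^2)\le\lambda_*^2$.

By (\ref{eq:drop}), $\nu^+\le(1+\lambda_*q)(\lambda_*-q+q\nu^+)$. Now
\[
1-q-\lambda_*q^2=(\lambda_*-q)(1+\lambda_*^2+\lambda_*q),
\]
and $\lambda_*-q\ge\lambda_*-\lambda$ is bounded away from zero. Dividing by it, we obtain
\begin{equation}\label{eq:nu}
1-\nu^+\ge\frac{\lambda_*^2}{1+\lambda_*^2+\lambda_*q}\ge0.241.
\end{equation}
Thus $\nu^+\le0.759$ and $\nu^+(1+\pi^+)B\le0.759(1+\lambda_*)\lambda_*<0.872$.

Suppose finally that $p_{n+1}>0.55$. Then $q(1-\nu^+)\le\lambda_*-0.55<0.1324$. By (\ref{eq:nu}), the left side would exceed $0.1329$ for $q\ge0.52$. So $q\le0.52$, which gives $\kappa\le0.653<0.66$ and $1-\nu^+\ge0.255$. Hence
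\[
(1+\pi^+)B\le(1.6824-0.255q)\sqrt{q/(1+q^2)}.
\]
The right side increases on $[0,0.52]$ and is less than $0.9916$ at $q=0.52$. This completes the proof.

\subsection{Proof of Lemma \ref{lem:ident}}\label{app:ident}

On $J$ we have $|\zeta_j^n|=\theta|K_{\ell(j)n}|\le\bar K_n\theta$. Outside $J$, Lemma \ref{lem:ls} applies, and $K\beta\le\bar K_n$. Hence $d_2=O(\chi)$.

The set $R$ avoids $J$. By Lemmas \ref{lem:ls} and \ref{lem:num}, $\ex(g_R,0.999)=O(\chi)$, while $|g_j|\ge(1-\eta)\theta$ on $R$. Lemma \ref{lem:ex} shows that $\|g_R\|$ and $\sqrt{\mu(R)}$ are $O(\chi)$.

By (G3), $g_Q=\theta\one_Q+O(\eta)$, so $\ex(g_{Q\cup R},1)=O(\chi)$. We have $|M'|\le s-|I|=|Q\cup R|$, and no index of $M'$ was selected. So $\ex(g_{M'},1)=O(\chi)$ by Lemma \ref{lem:ex}, and the bound on $d_1$ gives $\ex(\tau x_{M'},1)=O(\chi)$. By Lemma \ref{lem:ex} again, both $\mu(M'\setminus M^+)$ and $\tau\|x_{M'\setminus M^+}\|$ are $o(1)$. Thus $\nu\le\nu^++o(1)$ and, by (\ref{eq:mass}),
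\[
\pi\le\lambda-\mu(I)\le\lambda-\mu(M\setminus M^+)+o(1)\le\pi^++o(1).
\]

\subsection{Proof of Lemma \ref{lem:deb}}\label{app:deb}

All relations below are on $S\cup T$, which is the disjoint union of $M'$ and $T$. Let $w=\tau(x_{M'}-\nu x_M)$. It is supported on $M$, it is orthogonal to $x_M$, and $\|w\|=O(\sqrt\nu)$. By Lemma \ref{lem:ls}, $\langle g^l,w\rangle=O(\eps\sqrt\nu)$ for all $l\le n$. Hence (G3) and Lemma \ref{lem:ident} give
\begin{gather*}
Gw=w+O(\eps\sqrt\nu),\qquad Gu=g+O(\eta),\\
G\,\theta\one_Q=\theta\one_Q+\pi g+O(\eta),\qquad g=\tau x_M+\theta\one_Q+O(\eps).
\end{gather*}
For $v=w+\nu(1+\pi)u-\nu\theta\one_Q$, it follows that
\[
Gv=w+\nu(g-\theta\one_Q)+O(\chi)=\tau x_{M'}+O(\chi).
\]
In particular, $Gv=O(\chi)$ on $T$.

Put $\tilde F=1-\nu+\nu(1+\pi)F$. Since $u_M=F\tau x_M$, we have $v=\tilde F\tau x$ on $M'$ and $v=(\tilde F-1)\tau x$ on $I$. So $z''=\tilde F\tau x-v$ is supported on $T$. Let $z=\tilde F\tau\tilde x^n$. The normal equations give
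\[
G(z-z'')=\tilde F\tau\,\Phi^*e+Gv=O(\chi)\quad\text{on }T,
\]
so $z=z''+O(\chi)$ by (G1). On $I,Q,R,J$, the vector $z''$ has the values stated for $z'$.

On $S\cap S^n$, we have $z_i''=\tilde F\tau x_i-\nu(1+\pi)u_i$. By (\ref{eq:u}) and the earlier bounds on $d_1$, $u$ is there within $O(\eps)$ of a vector whose entries are at most $\beta\tau_{n-1}|x_i|=\kappa\beta F\tau|x_i|$ in magnitude. Define $z'$ by using this vector in place of $u$, which costs $O(\nu\eps)$. Then, by Lemmas \ref{lem:num} and \ref{lem:ident},
\[
|z'_i|\ge\big(1-\nu+\nu(1+\pi)F(1-\kappa\beta)\big)\tau|x_i|\ge(1-0.13\nu)\tau|x_i|\ge0.9\,\tau|x_i|.
\]

\subsection{Proof of Lemma \ref{lem:prune}}\label{app:prune}

Call a true index \emph{premature} if $\ell(i)\le n$ and $\tau_{\ell(i)}|x_i|\le0.99\,\theta$. We first show that, for every $t>0$,
\begin{equation}\label{eq:prem}
\mu\{i\text{ premature}:t<|x_i|\le2t\}=O(\eps^2).
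\end{equation}
By (G2), a premature index born at time $l$ lies in $M_l$ and has $|g_i^l-\tau_lx_i|\ge(0.01-\eta)\theta$. By the bound on $d_1$, those born at any one time have mass $O(\eps^2)$. Since $\tau_l$ grows geometrically, only $O(1)$ times $l\le n$ satisfy $\theta/32<\tau_lt\le\theta$. The remaining indices in (\ref{eq:prem}) form a set $U$ on which $\tau_{\ell(i)}t\le\theta/32$. For every $i\in U$, the bound on $d_1$ gives
\[
\|g_U^{\ell(i)}\|\le\sqrt{\mu(U)}/16+O(\eps).
\]
By (G4), $\mu(U)=O(\eps^2)$, which proves (\ref{eq:prem}).

Put $Y=\nu\max\{1,(1+\pi)B\}$. Lemmas \ref{lem:num}--\ref{lem:deb} give $Y\le\min\{0.88,2\nu\}$ and $\ex(z_{T\setminus S},Y)=O(\chi)$. We have $|P|\le|M_{n+1}|=|J_{n+1}|$, and the pruning preferred every index of $J_{n+1}$ to every index of $P$. Lemmas \ref{lem:ex} and \ref{lem:deb} therefore give
\[
\ex(0.9\,\tau x_P,Y)=O(\chi).
\]
If $\tau|x_i|>\frac98Y\theta$, then $0.9\,\tau|x_i|-Y\theta\ge\tau|x_i|/90$, so such indices contribute $O(\chi)$ to $\tau\|x_P\|$. The other indices of $P$ are premature, because $\frac98Y\le0.99$. Summing (\ref{eq:prem}) over the dyadic ranges of magnitudes below $\frac98Y\theta/\tau$, we see that they contribute $O(\eps Y)$. Thus $\tau\|x_P\|=O(\chi)$. With Lemma \ref{lem:ident}, this gives $d_3=O(\chi)$ and
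\[
\sigma_{n+1}^2\le(0.76+o(1))\,\sigma_n^2\le0.81\,\sigma_n^2.
\]

It remains to bound $d_4$ when $p_{n+1}>0.55$ and $\nu>0$. Call $j\in T$ \emph{high} if $|z_j|\ge0.996\,\nu\theta$. Since $(1+\pi)B\le0.993$, Lemma \ref{lem:deb} shows that the high indices of $J\cup R$ have mass $O(\chi^2/\nu^2)$. The same bound holds for the indices of $Q$ that are not high. It also holds for the indices of $I$ that are not high, by (G2) and $z_I=g_I+O(\chi)$. As $\mu(R)=O(\chi^2)$, the high indices of $I\cup Q$ have mass $\lambda-O(\chi^2/\nu^2)$.

If the pruning keeps all of these, it has room only for mass $O(\chi^2/\nu^2)$ from $J\cup R$. If it does not, then every index that it keeps is high. In both cases $\mu(J_{n+1}\setminus Q)=O(\chi^2/\nu^2)$, that is, $d_4=O(\chi)$.

\end{document}
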